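# A single reduction for the hardness of smallest explanations

Claude

*Autonomous unpublished manuscript*

**Highlights**

- One reduction from CLIQUE proves the Cooper–Marques-Silva classification of minimum-cardinality explanations. It covers abductive and contrastive explanations, positive and negative decisions, and boolean and larger domains.
- A supplementary argument removes the side conditions of that classification: any single non-modular rational-valued function causes NP-hardness.

**Abstract**

Cooper and Marques-Silva showed that a smallest explanation of a decision of a threshold classifier is easy to find when the score is modular. They also showed that the problem is NP-hard for two families of non-modular languages: the $\{0,1\}$-valued boolean languages closed under fixing arguments, and the languages containing all unary functions. We give a short common proof. Large unary terms make every set of more than $s$ features sufficient for the decision and every set of fewer than $s$ features insufficient. On sets of exactly $s$ features, any non-modular function can encode CLIQUE. The NP-completeness of CLIQUE is the only external result used. We then extend the classification to all rational-valued languages over finite domains.

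*Keywords:* explanations, threshold classifiers, modular functions, NP-hardness

## 1. Introduction: Smallest explanations

A decision of a classifier can be explained by naming features whose values force it (an abductive explanation) or features whose modification can reverse it (a contrastive explanation). Cooper and Marques-Silva [1] asked how the cost of finding such explanations depends on the language of functions from which the score of the classifier is built.

They obtained two classifications. The first [1, Theorem 5] concerns subset-minimal explanations. It is a short deduction from the dichotomy for valued constraint satisfaction [2], and we do not revisit it. The second [1, Theorems 6–8] identifies modularity as the boundary of tractability for minimum-cardinality explanations. This is the result that the journal article adds to its conference version, and it has by far the longest proof there. It is the main theorem that we reprove, in full.

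The original hardness proof has two independent parts. Over boolean domains, it treats six particular functions in six propositions and goes through the sixteen binary boolean functions. The remaining cases are settled by the classification of boolean cost-function languages [3]. Over larger domains, it builds a separate gadget and considers four problems for each of two signs, reducing from VERTEX COVER or from CLIQUE. We know of no later simplification. Related work treats additive models [4] and neural models with interactions of bounded order, for which Refaeli et al. prove $\Sigma_2^P$-hardness [5].

We replace both parts by one construction. We arrange that the worst score obtainable when a set $P$ of features is fixed has the form

$$\text{constant}+M|P|\pm|\Delta|\,Q(P),$$

where $M$ is large, $\Delta\ne0$ measures the failure of modularity, and minimising $Q$ over sets of a prescribed size decides CLIQUE. The minus sign gives hardness of abductive explanations and the plus sign gives hardness of contrastive ones.

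Several ingredients have precedents. Vertex, edge and padding features, large unary penalties, and the exchange of positive and negative decisions all occur in [1]. Confining the difficulty of a monotone function to one level is the idea of Berkowitz's slice functions [6]. The counting in Proposition 3 merges that of Corneil and Perl for dense subgraphs of bipartite graphs [7] with that of Joret and Vetta for partial vertex cover [8, Lemma 4.2]; see also [9].

Section 2 fixes notation and Section 3 recalls two elementary facts about modularity. Section 4 proves the classification. Section 5, which that proof does not need, removes the side conditions on the language.

## 2. Definitions

All domains are finite and all functions take finite real values. A *language* $\mathcal L$ is a set of such functions. A function is *modular* if it is a sum of unary functions; this is equivalent to the usual lattice definition [1, Section 2]. A language is *closed under fixing arguments* if replacing arguments of a member by constants always gives a member. We write $[x\ne c]$ for the unary function equal to 0 at $c$ and to 1 elsewhere.

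A classifier in $\mathcal T_{\mathcal L}$ consists of a set $\mathcal A$ of features, a threshold $t$ and a score $f$. The score is given as a sum of functions from $\mathcal L$ applied to features, with repeated terms allowed. The decision at a vector $\mathbf v$ is positive if $f(\mathbf v)>t$ and negative otherwise.

**Definition 1.** A set $P\subseteq\mathcal A$ is *sufficient* for the decision at $\mathbf v$ if every vector that agrees with $\mathbf v$ on $P$ receives the same decision. An *abductive explanation* (AXp) is a subset-minimal sufficient set. A *contrastive explanation* (CXp) is a subset-minimal set whose complement is not sufficient.

The *four problems* for $\mathcal L$ are $\mathrm{MinCardAXp}^{\pm}(\mathcal T_{\mathcal L})$ and $\mathrm{MinCardCXp}^{\pm}(\mathcal T_{\mathcal L})$. They ask for an AXp or a CXp of minimum cardinality, for a positive ($+$) or a negative ($-$) decision.

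For a positive decision, $P$ is sufficient exactly when $\varphi(P)>t$, where

$$\varphi(P)=\min\{f(\mathbf x): x_u=v_u\text{ for all }u\in P\}.$$

## 3. Modular and non-modular functions

Both facts in this section are known. The first is [1, Theorem 6], which builds on [10, 11], and we keep its sorting argument.

**Proposition 1.** *Let $f(\mathbf x)=\sum_{u\in\mathcal A}f_u(x_u)$, over domains of bounded size. For either decision, a smallest AXp and a smallest CXp (if there is one) can be found in log-linear time.*

*Proof.* For a positive decision, put $\delta_u=f_u(v_u)-\min f_u$. Then $\varphi(P)=f(\mathbf v)-\sum_{u\notin P}\delta_u$. Sort the features by decreasing $\delta_u$. Each prefix has the largest $\delta$-sum among the sets of its size. So the shortest sufficient prefix is a smallest AXp, and the shortest prefix whose complement is insufficient is a smallest CXp. For a negative decision, use $\delta_u=\max f_u-f_u(v_u)$ in the same way. □

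**Proposition 2.** *If $g$ is not modular then, after reordering its arguments, there are a tuple $\mathbf p=(p_1,\dots,p_r)$ and values $a,b$ such that*

$$\Delta:=g(a,b,p_3,\dots,p_r)-g(a,p_2,p_3,\dots,p_r)-g(p_1,b,p_3,\dots,p_r)+g(\mathbf p)\neq0. \tag{1}$$

*Proof.* Suppose that all such differences vanish. Then the change in $g$ caused by moving one argument between two given values is unaffected by altering any one other argument. It is therefore independent of all the other arguments. Moving from a fixed tuple to $\mathbf x$ one argument at a time now expresses $g(\mathbf x)$ as a sum of unary functions. □

## 4. Hardness of minimum-cardinality explanations

### 4.1. Cliques as sets of a prescribed size

CLIQUE asks whether a graph $G=\langle V,E\rangle$ has $k$ pairwise adjacent vertices. It is NP-complete [12]. Put $N=V\cup E$, $n=|N|$ and $m=|E|$. We assume $6\le k<|V|$ and $\binom k2\le m$, since other instances are easy.

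Choose a sign $\sigma\in\{-1,1\}$. We read a set $P\subseteq N$ as a set of vertices $K=P\cap V$ together with a set of edges $F$. The set $F$ and a target size $s$ are given by

$$\begin{aligned}
F&=P\cap E, & s&=k+\tbinom k2 &&\text{if }\sigma=-1,\\
F&=E\setminus P, & s&=k+m-\tbinom k2 &&\text{if }\sigma=1.
\end{aligned}$$

Define

$$Q(P)=|K|+\sum_{e\in F}|e\setminus K|.$$

Note that $0<s<n$ and $0\le Q(P)\le 2n$.

**Proposition 3.** *For either sign, $G$ has a $k$-clique if and only if $Q(P)\le k$ for some $P\subseteq N$ of size $s$.*

*Proof.* Write $j=|K|$. The condition $|P|=s$ says that $|F|=\binom k2-\sigma(k-j)$. The vertices and edges of a $k$-clique satisfy it and give $Q=k$.

Conversely, let $|P|=s$ and $Q(P)\le k$. Then $j\le k$, and at most $k-j$ edges of $F$ are not contained in $K$. Hence

$$\tbinom k2-(k-j)\le|F|\le\tbinom j2+(k-j),$$

so $(k-j)(k+j-1)\le4(k-j)$. Since $k\ge6$, this forces $j=k$. Thus $F$ consists of $\binom k2$ edges inside the $k$-element set $K$. □

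Let $z_u$ be 1 if $u\in P$ and 0 otherwise, and put $I(P)=\sum_{e\in E}\sum_{i\in e}z_iz_e$. An incidence $i\in e$ contributes $z_e(1-z_i)$ to $Q$ if $\sigma=-1$, and $(1-z_e)(1-z_i)$ if $\sigma=1$. Expanding gives

$$Q(P)=\sigma I(P)+\sum_{u\in P}\ell_u+\text{constant},\qquad|\ell_u|\le n. \tag{2}$$

Here $(\ell_i,\ell_e)=(1,2)$ if $\sigma=-1$, and $(\ell_i,\ell_e)=(1-\deg i,-2)$ if $\sigma=1$.

### 4.2. The reduction

Cases (a) and (b) below are the hardness statements of Theorems 7 and 8 of [1]. Together with Proposition 1, they make up the whole classification.

**Theorem 1.** *Let $\mathcal L$ contain a non-modular function. The four problems for $\mathcal L$ are NP-hard in each of the following cases:*

*(a) $\mathcal L$ consists of $\{0,1\}$-valued functions over boolean domains and is closed under fixing arguments;*

*(b) $\mathcal L$ contains all unary functions.*

*Proof.* We can choose $g\in\mathcal L$ and $\mathbf p,a,b$ satisfying (1) so that each $[x\ne p_j]$ belongs to $\mathcal L$. In case (b) this is immediate from Proposition 2. In case (a), fixing $p_3,\dots,p_r$ makes $g$ binary. One of $g(\cdot,0)$ and $g(\cdot,1)$ is then non-constant, so it equals $[x\ne c]$ for some $c$. Take $\mathbf p=(c,c)$ and $a=b=1-c$, which changes at most the sign of $\Delta$.

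Put $R=\max g-\min g$, so that $0<|\Delta|\le2R$. Take an instance of CLIQUE and a sign $\sigma$, to be chosen at the end.

*The classifier.* There is a feature $x_u$ for each $u\in N$, and there are padding features $y_3,\dots,y_r$. The vector $\mathbf v$ to be explained gives $a$ to the vertices and $b$ to the edges. A second vector $\mathbf w$ gives them $p_1$ and $p_2$ respectively. Both vectors give $p_j$ to $y_j$. By (1), they differ on every feature in $N$. For $P\subseteq N$, let $\mathbf v^P$ agree with $\mathbf v$ on $P$ and with $\mathbf w$ elsewhere.

Place one copy of $g$ on each incidence:

$$h(\mathbf x)=\sum_{e\in E}\sum_{i\in e}g(x_i,x_e,y_3,\dots,y_r).$$

At $\mathbf v^P$, each term equals $g(\mathbf p)+\alpha z_i+\beta z_e+\Delta z_iz_e$, where $\alpha$ and $\beta$ are each a difference of two values of $g$. With $\mu_i=\alpha\deg i$ and $\mu_e=2\beta$, we get

$$h(\mathbf v^P)=\Delta I(P)+\sum_{u\in P}\mu_u+\text{constant},\qquad|\mu_u|\le nR. \tag{3}$$

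Let $M=5nR$. Put $\lambda_u=M+\sigma\Delta\ell_u-\mu_u$ for $u\in N$, and $\lambda_u=M$ for the padding features. Every $\lambda_u$ is at least $M-3nR=2nR$. The score is

$$f(\mathbf x)=h(\mathbf x)+\sum_{u\in\mathcal A}\lambda_u\,[x_u\ne w_u].$$

This is a sum of polynomially many members of $\mathcal L$. In case (b) each weighted unary term belongs to $\mathcal L$. In case (a), $\lambda_u$ is a positive integer at most $8n$, and we repeat the term $\lambda_u$ times.

*Its sufficient sets.* Any two values of $h$ differ by at most $2mR\le\lambda_u$. So resetting a feature to its value in $\mathbf w$ never increases $f$. Consequently $\varphi(P)=f(\mathbf v^P)$ for $P\subseteq N$. Adding padding features to $P$ does not change $\varphi$, so they occur in no explanation.

By (2) and (3), $f(\mathbf v^P)=C+M|P|+\sigma\Delta Q(P)$, where $C=f(\mathbf w)-\sigma\Delta Q(\emptyset)$. Set $t=C+Ms+\sigma\Delta(k+\frac12)$. Then

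$$\boxed{\ \varphi(P)-t=M\,(|P|-s)+\sigma\Delta\left(Q(P)-k-\tfrac12\right)\ }\qquad(P\subseteq N). \tag{4}$$

The last term is non-zero and has absolute value at most $4nR<M$. Hence $P$ is sufficient if $|P|>s$ and insufficient if $|P|<s$, and $\varphi$ never equals $t$. Since $0<s<n$, the decision at $\mathbf v$ is indeed positive and has a CXp.

*Positive decisions.* If we choose $\sigma$ so that $\sigma\Delta<0$, a set $P$ of size $s$ is sufficient exactly when $Q(P)\le k$. By Proposition 3, there is an AXp of size at most $s$ if and only if $G$ has a $k$-clique.

If we choose $\sigma$ so that $\sigma\Delta>0$, a set $P$ of size $s$ is insufficient exactly when $Q(P)\le k$. So there is a CXp of size at most $n-s$ if and only if $G$ has a $k$-clique.

*Negative decisions.* The language $\{1-\psi:\psi\in\mathcal L\}$ satisfies the same hypotheses as $\mathcal L$. Build $f,t,\mathbf v$ over that language, and let $T$ be the number of terms of $f$. The classifier with score $T-f$ and threshold $T-t$ belongs to $\mathcal T_{\mathcal L}$, and it is negative exactly where $f\ge t$. Since $\varphi$ never equals $t$, its negative decision at $\mathbf v$ has the same sufficient sets as before, and hence the same explanations. □

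Every number in the reduction is an integer or half-integer combination, with polynomially bounded coefficients, of 1 and the values of the fixed function $g$. Real values in case (b) therefore require no approximation.

**Example 1.** Let $g(x,y)$ be 1 if $x\ne y$ and 0 otherwise, over $\{0,1\}$, and take $\mathbf p=(0,0)$. Then $\alpha=\beta=R=1$ and $\Delta=-2$. The score is

$$\sum_{e\in E}\sum_{i\in e}g(x_i,x_e)+\sum_{i\in V}\bigl(5n+\sigma(\deg i-2)\bigr)x_i+(5n+2)\sum_{e\in E}x_e.$$

With $\sigma=1$ we get $\varphi(P)=4m+5n|P|-2Q(P)$, the hard instance for AXp's. With $\sigma=-1$ we get $\varphi(P)=5n|P|+2Q(P)$, the hard instance for CXp's.

## 5. Languages without side conditions

Conditions (a) and (b) served only to supply unary functions and to fix the surplus arguments of $g$. Both tasks can be done with $g$ itself. We have not seen the resulting statement in the literature.

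**Theorem 2.** *If $g$ is a non-modular rational-valued function over finite domains, then the four problems for $\{g\}$ are NP-hard.*

*Proof.* After scaling, $g$ is integer-valued. For integer scores, $f>t$ is equivalent to $-f\le-\lfloor t\rfloor-1$. As $-g$ is also non-modular, it is enough to treat positive decisions. Put $R=\max g-\min g$. We first allow constants as arguments of $g$, and then eliminate them.

*Unary terms from $g$.* By Proposition 2, fixing arguments of $g$ gives a non-modular binary function $g_0$. List the domain of its second argument as $d_0,d_1,\dots$ and put

$$\rho_1(x)=\sum_j(R+1)^j\,g_0(x,d_j).$$

By uniqueness of expansions in base $R+1$, the equality $\rho_1(x)=\rho_1(x')$ implies $g_0(x,\cdot)=g_0(x',\cdot)$. Define $\rho_2$ symmetrically, and let $p_j$ minimise $\rho_j$ for $j=1,2$.

Some $a,b$ satisfy (1) for $g_0$ and $(p_1,p_2)$, since otherwise $g_0(x,y)=g_0(x,p_2)+g_0(p_1,y)-g_0(p_1,p_2)$ would be modular. As $\Delta\ne0$, the integers $\gamma_1=\rho_1(a)-\rho_1(p_1)$ and $\gamma_2=\rho_2(b)-\rho_2(p_2)$ are positive. Put $\gamma=\gamma_1\gamma_2$.

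Run the construction of Theorem 1 on $g_0$ with $M=5\gamma nR$, replacing $[x\ne p_j]$ by $(\rho_j(x)-\rho_j(p_j))/\gamma_j$. The replacement changes nothing at the vectors $\mathbf v^P$. Resetting a feature to its value in $\mathbf w$ either leaves $f$ unchanged, when $\rho_j$ was already minimal, or lowers its unary term by at least $\lambda_u/\gamma\ge2nR$. So (4) and its consequences still hold. Equation (4) also gives

$$\varphi(P\cup\{u\})-\varphi(P)\ge M-4nR\ge R\qquad(u\in N\setminus P). \tag{5}$$

Multiply $f$ and $t$ by $\gamma$, and add to both the constant that cancels the terms $\rho_j(p_j)$. This preserves (5) and the explanations. Now $f$ is a sum of polynomially many copies of $g$, some of whose arguments are constants.

Replace each occurrence of a constant by its own new feature, whose value in $\mathbf v$ is that constant. Call the resulting score $f'$. Changing one new feature changes $f'$ by at most $R$. Below, $\varphi$ always refers to $f$.

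*Contrastive explanations.* Any set of features that can reverse the decision for $f$ can do so for $f'$. Conversely, suppose that changing $S\subseteq N$ and a set $U$ of new features reverses it for $f'$. Then $\varphi(N\setminus S)\le t+R|U|$. Add $|U|$ further features of $N$ to $S$, or all of them if fewer remain. By (5) and $\varphi(\emptyset)<t$, the enlarged set can reverse the decision for $f$. So the smallest CXp's for $f$ and $f'$ have equal size.

*Abductive explanations.* Consider a new feature $q$, standing for the constant $c$ in position $j$ of $g$. If $c$ minimises $g$ in position $j$ for every choice of the other arguments, leave $q$ alone. Otherwise, choose a tuple with $c$ in position $j$ at which altering position $j$ can decrease $g$. Create a *guard* $g_q$: a copy of $g$ applied to $q$ and to $r-1$ features used nowhere else, with this tuple as their values in $\mathbf v$.

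Put $B=\lceil f(\mathbf v)-t\rceil+R$, which is polynomially bounded. Take the score $f'+B\sum_qg_q$ and the threshold $t+B\sum_qg_q(\mathbf v)$. We claim that a set $P$ is sufficient for this classifier if and only if

1. $\varphi(P\cap N)>t$, and
2. for every guard, $g_q(\mathbf x)\ge g_q(\mathbf v)$ whenever $\mathbf x$ agrees with $\mathbf v$ on $P$.

If condition 1 fails, the decision can be reversed using only features of $N\setminus P$. If condition 2 fails, changing features of one guard outside $P$ lowers its contribution by at least $B$ and raises $f'$ by at most $R$. This also reverses the decision.

Suppose that both conditions hold, and let $\mathbf x$ agree with $\mathbf v$ on $P$. Condition 2 forces every guarded $q$ into $P$. Resetting each unguarded $q$ to its constant does not increase $f'$. Hence $f'(\mathbf x)\ge\varphi(P\cap N)>t$, and with condition 2 this proves the claim.

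Condition 1 and the conditions for the individual guards concern disjoint sets of features. The minimum size of an AXp is therefore that for $f$ plus one number for each guard. Each of these numbers is computable by inspecting the $2^r$ subsets of the guard's features. A smallest AXp again decides CLIQUE. □

## 6. Discussion and Conclusion

All the hardness statements of [1, Section 9] follow from equation (4). Once the cardinality term dominates, finding a smallest AXp amounts to maximising $\varphi$ on one level, and finding a smallest CXp amounts to minimising it there. Complementing the edge set reverses the sign of the interaction. This is why neither the type of explanation nor the sign of $\Delta$ needs a gadget of its own.

By Proposition 1 and Theorem 2, and assuming P ≠ NP, the modular languages are exactly the tractable rational-valued languages over finite domains, for each of the four problems.

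In the instances of Theorem 1, sufficiency can be tested with one evaluation of the score, so the hardness comes entirely from the cardinality requirement. For the same reason, the construction does not identify the languages for which smallest AXp's are hard for the second level of the polynomial hierarchy, a question raised in [1].
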